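\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{corollary}{\bf Corollary}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{definition}{\it Definition}
\newtheorem{example}{\bf Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}

\begin{document}

\title{A Square-Root Delay Law for Distributed Multiple Access over Modulo-Additive Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose $K$ users with independent, equal-rate Poisson packet arrivals load a multiple access channel to a fraction $1-\epsilon\ge 1/2$ of its sum capacity. Each user sees only its own arrivals and a common broadcast of $R$ nats per time slot. For modulo-additive channels, with codeword length taken to infinity and packets deliverable in any order, the minimum mean delay over all codes and protocols is determined up to an absolute constant factor for all $K$, $\epsilon$ and $R$. Without coordination, it has order $\epsilon^{-1}\min\{\sqrt K,\epsilon^{-1}\}$, as against $1/\epsilon$ for a central scheduler and $K/\epsilon$ for fixed time division. The converse extends to all additive channels if the broadcast depends only on the arrival counts. For a Gaussian channel with equal per-slot power constraints and small $\epsilon$, it is met up to an additive term $K\log^2(1/\epsilon)$ and a factor depending only on the total signal-to-noise ratio.
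\end{abstract}

\section{Introduction}
The capacity region of a multiple access channel says little about bursty traffic. Given enough time, each user can smooth its arrivals and transmit at a constant rate, so the cost of burstiness and of missing coordination appears only in the delay. Gallager \cite{Gal85} and Ephremides and Hajek \cite{EH98} identified this as a main gap between information theory and networking. A basic question within that gap is how long packets must wait, under the best possible codes, when users cannot see each other's queues. A second question, in the spirit of protocol information \cite{Gal76}, is how much the users must be told to shorten the wait.

Distributed channel coding \cite{LE12,Luo15,THL18} gives a starting point. In \cite{THL18}, users select their rates individually, and the receiver decodes whenever the selected vector lies in a region called the distributed capacity. That theory concerns i.i.d.\ codebooks within one slot and leaves the rate selection unspecified. It therefore does not say what this freedom is worth to users with queues. Work that includes queues has analyzed particular coding schemes with feedback \cite{TG95}, centralized rate allocation \cite{Yeh02}, and collision channel protocols with per-slot feedback \cite{HLT94,GMPS00,OT15}. The closest work known to us is \cite{KSP16}, which minimizes the average power of uncoordinated bursty Gaussian users under a deadline, with outage-free decoding in every slot. A tradeoff between delay and messaging was studied for load balancing in \cite{GTZ18}. We are not aware of an earlier converse that quantifies, over all codes, the mean delay caused by a lack of coordination.

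This paper answers both questions, up to an absolute constant factor, for equal-rate Poisson users of a modulo-additive channel with long codewords and unordered delivery. At load $1-\epsilon\ge1/2$, removing all coordination multiplies the minimum delay by order $\min\{\sqrt K,1/\epsilon\}$. We obtain the whole tradeoff between this case and central scheduling, including its logarithmic factors. The converse assumes nothing about the structure of the codes. The matching scheme lets each user choose its rates from its own recent arrivals. Section \ref{SecII} states the law, Section \ref{SecIII} extends it to the Gaussian channel for a range of parameters, and Section \ref{SecIV} shows that orthogonal scheduling does not in general attain it.

\section{Multiple Access with Bursty Users}
\label{SecII}
There are $K$ users and one receiver, and each time slot has $N$ channel symbols. The channel is memoryless. It either has finite alphabets or is the Gaussian channel of Example \ref{ExG}. Let $C>0$ be its sum capacity in nats per symbol, i.e., the maximum of $I(X_1,\dots,X_K;Y)$ over independent inputs. The channel is \emph{additive} if
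\begin{equation}
Y=X_1+\dots+X_K+Z
\end{equation}
in an abelian group, with noise $Z$ independent of the inputs. It is \emph{modulo-additive} if the group is finite and is the input alphabet of every user.

A packet consists of $N_b=\lceil NC/\log 2\rceil$ independent uniform bits, so the channel carries one packet per slot. At the start of slot $t$, user $k$ receives $a_k(t)$ packets. These \emph{arrival counts} are i.i.d.\ Poisson with mean
\[
\lambda=\rho/K,\qquad \rho=1-\epsilon,\qquad 0<\epsilon\le 1/2 .
\]
All terminals share a random variable $\theta$, independent of the traffic and the noise.

\begin{definition}
\label{DefScheme}
A scheme with horizon $\tau$ and coordination rate $R\ge0$ operates as follows in slots $t=1,\dots,\tau$.
\begin{enumerate}
\item A coordinator broadcasts a discrete message $F_t$, a function of $\theta$ and of all arrival counts before slot $t$. The sequence $F=(F_1,\dots,F_\tau)$ satisfies $H(F|\theta)\le R\tau$.
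\item Each user sends $N$ symbols. They are an arbitrary function, subject to the input constraint, of $\theta$, the broadcasts so far, and the arrival times and contents of its own packets so far.
\item Using $\theta$ and the broadcasts and channel outputs so far, the receiver outputs some packets, labeled by user and sequence number. Labels may appear in any order, each at most once.
\end{enumerate}
\end{definition}

Let $B(t)$ count the packets that have arrived but have not been correctly output by the end of slot $t$. Following Little's law, define the minimum mean delay as
\begin{equation}
D^*=\limsup_{\tau\to\infty}\ \limsup_{N\to\infty}\ \inf_{\text{schemes}}\ \frac1{\rho\tau}\sum_{t=1}^{\tau}\E B(t).
\label{EqD}
\end{equation}
As in \cite{THL18}, codeword length goes to infinity with the other parameters fixed. Unlike in \cite{THL18}, coding across slots is allowed.

We write $x\lesssim y$ if $x$ is at most an absolute constant times $y$, and $x\asymp y$ if also $y\lesssim x$. A subscript names a parameter on which the constant may depend. Put
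\begin{equation}
\eta=R+\epsilon^2,\qquad \ell=1+\log\frac{\eta}{\epsilon^2},\qquad
\Gamma=\ell\min\left\{\sqrt{\frac K\eta},\frac1\eta\right\},\qquad \Delta=\frac1\epsilon+\Gamma .
\end{equation}

\begin{theorem}
\label{ThConverse}
For every additive channel, $D^*\gtrsim\Delta$. This remains true if $F$ depends on future arrival counts as well and is revealed in advance. For a modulo-additive channel, $F$ may further depend on the packet contents and the noise. In that case the bound covers all feedback from the receiver with $H(F|\theta)\le R\tau$.
\end{theorem}

Appendix \ref{AppConverse} contains the proof. The only special property of additive channels that it needs is that a known signal can be subtracted. Because of this, a user with a small backlog has little influence on the receiver's total uncertainty.

\begin{theorem}
\label{ThAch}
For every modulo-additive channel, $D^*\lesssim\Delta$. The bound is achieved by schemes whose probability of outputting any wrong packet vanishes as $N\to\infty$.
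\end{theorem}

Appendices \ref{AppBands} and \ref{AppAch} contain the proof. Together, the two theorems give the main result.

\begin{corollary}
\label{CorLaw}
For every modulo-additive channel, every $K\ge1$, $0<\epsilon\le1/2$ and $R\ge0$,
\begin{equation}
D^*\asymp\frac1\epsilon+\frac{1+\log(1+R/\epsilon^2)}{\sqrt{R+\epsilon^2}}\,
\min\left\{\sqrt K,\frac1{\sqrt{R+\epsilon^2}}\right\}.
\label{EqLaw}
\end{equation}
In particular, $D^*\asymp\epsilon^{-1}\min\{\sqrt K,\epsilon^{-1}\}$ when $R=0$.
\end{corollary}

The square root has a simple explanation. A user that averages its arrivals over $T$ slots needs a buffer of about $\sqrt{T/K}$ packets. The sum of the users' rates then fluctuates by $1/\sqrt T$. With distributed coding, only this sum has to stay below capacity. Hence $T=1/\epsilon^2$ is enough, and the buffers hold $\sqrt K/\epsilon$ packets in total. This argument alone does not give Theorem \ref{ThAch}, because an overload would stall all traffic for about $T$ slots. The scheme therefore divides each user's rate into layers, so that long stalls affect only thin layers.

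Two consequences for overhead follow from (\ref{EqLaw}). A broadcast of $O(\epsilon^2)$ nats per slot does not change the order of the delay. The centralized order $1/\epsilon$ is reached if and only if
\begin{equation}
R+\epsilon^2=\Omega\left(\min\left\{K\epsilon^2\log^2(2K),\ \epsilon\log(1/\epsilon)\right\}\right).
\label{EqOverhead}
\end{equation}

\section{Gaussian and Other Balanced Channels}
\label{SecIII}
On a modulo-additive channel, any one user can take the whole sum capacity. The achievability argument needs only that users can exchange a fixed fraction of their rates.

\begin{definition}
Let $0<\alpha\le1$. A channel is \emph{$\alpha$-balanced} if some independent inputs achieving $C$ satisfy, for every user subset $S$ with complement $\bar S$,
\begin{equation}
f(S):=\frac{I(X_S;Y|X_{\bar S})}{C}\ \ge\ \frac{|S|+\alpha\min\{|S|,|\bar S|\}}{K}.
\label{EqBalanced}
\end{equation}
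\end{definition}

\begin{theorem}
\label{ThBalanced}
For every $\alpha$-balanced channel, additive or not, and every $\epsilon\le\alpha/4$,
\begin{equation}
D^*\lesssim_\alpha\Delta+K\log^2(1/\epsilon).
\end{equation}
\end{theorem}

The proof is in Appendix \ref{AppBalanced}.

\begin{example}
\label{ExG}
Let $Y=\sum_kX_k+Z$ over the reals with standard Gaussian noise, and limit each user to energy $NP/K$ in every slot. Then $C=\frac12\log(1+P)$. Gaussian inputs give $f(S)=\phi(|S|/K)$, where $\phi(x)=\log(1+Px)/\log(1+P)$. By concavity, (\ref{EqBalanced}) holds with $\alpha=2\phi(1/2)-1>0$, which does not depend on $K$. For $\epsilon\le\alpha/4$, Theorems \ref{ThConverse} and \ref{ThBalanced} therefore give $D^*\asymp_P\Delta$ whenever $K\log^2(1/\epsilon)\le\Delta$. In particular,
\[
D^*\asymp_P\sqrt K/\epsilon\qquad\text{for }R=0\text{ and }K\le\epsilon^{-2}\log^{-4}(1/\epsilon).
\]
\end{example}

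\section{Performance with Orthogonal Access}
\label{SecIV}
Call a scheme of Definition \ref{DefScheme} \emph{orthogonal} if $(\theta,F)$ assigns each channel symbol to at most one user, while all other users send zero. Fixed time division and collision-free grant scheduling are examples. Let $D^*_{\rm orth}$ be (\ref{EqD}) with the infimum restricted to such schemes.

\begin{theorem}
\label{ThOrth}
There is an absolute constant $\eta_0>0$ such that, on every modulo-additive channel, $R+\epsilon^2\le\eta_0$ implies
\begin{equation}
D^*_{\rm orth}\gtrsim\frac{K}{\sqrt{R+\epsilon^2}}.
\end{equation}
\end{theorem}

The proof is in Appendix \ref{AppOrth}. Thus, for $R=0$ and small $\epsilon$, distributed coding improves on every orthogonal scheme by a factor of order at least $\sqrt K$. To reach delay $O(1/\epsilon)$, an orthogonal scheme needs $R+\epsilon^2=\Omega(\min\{1,K^2\epsilon^2\})$, to be compared with (\ref{EqOverhead}). Sharp constants, unequal arrival rates, in-order delivery and finite $N$ are not treated here.

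\appendices

\section{Proof of Theorem \ref{ThConverse}}
\label{AppConverse}
We show that, for any fixed broadcast, few arrival patterns can give both little wasted capacity and a small backlog. The broadcast must then carry much information about the pattern. The following lemma is the main tool. Its proof borrows the point-dependent Hamming weights of Talagrand \cite{Tal95} and the resampling of Efron and Stein \cite{ES81}.

\begin{lemma}
\label{LemThin}
Let $\omega=(\omega_1,\dots,\omega_K)$ have i.i.d.\ entries from a countable set, and let $A_k=A(\omega_k)$ for a real function $A$. Let $h$ be real and $0<u\le y$. Suppose that $q=\Pr\{A_1\le h\}$ and $p=\Pr\{A_1\ge h+u\}$ are positive and that $1-q\le2p$. Let $\mathcal E$ be a set on which nonnegative functions $L,U_1,\dots,U_K$ satisfy $L\le y$, $\sum_kU_k\le Kpu/12$, and
\begin{equation}
L(\omega')\ \ge\ L(\omega)+\sum_{k:\,\omega_k'\ne\omega_k}\big[A(\omega_k)-A(\omega_k')-U_k(\omega)\big]
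\label{EqLip}
\end{equation}
for all $\omega,\omega'\in\mathcal E$. Then $\Pr\{\mathcal E\}\le30\sqrt{y/\Lambda}$, where $\Lambda=u\sqrt{Kpq}$.
\end{lemma}

\begin{IEEEproof}
We may assume that $\mathcal E$ is finite and nonempty and that $\Lambda\ge3y$. For any $\omega'$, let $L^*(\omega')$ be the maximum of the right side of (\ref{EqLip}) over $\omega\in\mathcal E$. Let $V_k(\omega')$ be the value of $U_k$ at a fixed maximizer. Then $L^*=L$ on $\mathcal E$. Put
\[
x=y+(L^*)^+,\qquad \varphi(v)=\min\{\sqrt{v^+},\sqrt\Lambda\},\qquad \chi=\#\{k:A_k\le h\}.
\]
Replace $\omega_k$ by an independent copy, and let $A_k'$ and $x^{(k)}$ be the resulting values of $A_k$ and $x$. By exchangeability,
\begin{equation}
\mathrm{Cov}(\varphi(x),\chi)=\E G,\qquad
G=\sum_k\E\Big[\big(\varphi(x^{(k)})-\varphi(x)\big)1\{A_k>h\ge A_k'\}\,\Big|\,\omega\Big].
\end{equation}
Since $\Var\,\chi=Kq(1-q)\le2Kpq$, the Cauchy--Schwarz inequality gives $\E G\le\sqrt{2\Lambda Kpq}$.

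We now bound $G$ from below. If $L^*<0$, then $x$ takes its least possible value, so $G\ge0$. If $L^*\ge0$, using the same maximizer after the replacement gives $x^{(k)}\ge x+A_k-A_k'-V_k$. For $v\ge x$ we have $\varphi(v)-\varphi(v-V_k)\le V_k/\sqrt x$. For $x\le2\Lambda/3$ we have $\varphi(x+u)-\varphi(x)\ge u/(3\sqrt x)$, because $u\le\min\{x,\Lambda/3\}$. Hence, when $L^*\ge0$,
\[
G\ \ge\ \frac{qu}{\sqrt x}\left(\frac{\#\{k:A_k\ge h+u\}}3\,1\{x\le2\Lambda/3\}-\frac{Kp}{12}\right).
\]
Let $\mathcal B$ be the event that the count in this formula is below $Kp/2$. Since $x\ge y$ everywhere and $x\le2y\le2\Lambda/3$ on $\mathcal E$, we obtain at every $\omega$
\[
\frac{12\sqrt{2y}}{Kpqu}\,G\ \ge\ 1_{\mathcal E}-(1+\sqrt2)1_{\mathcal B}-\sqrt{3y/\Lambda}.
\]
The left side has mean at most $24\sqrt{y/\Lambda}$. By Chebyshev's inequality, $\Pr\{\mathcal B\}\le4/(Kp)\le4(y/\Lambda)^2\le\sqrt{y/\Lambda}$. Taking expectations proves the lemma.
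\end{IEEEproof}

\emph{Step I: Equivocations.} Assume until Step V that $F$ depends only on $\theta$ and the arrival counts. Fix values of $\theta$ and $F$ and an arrival pattern, whether or not they are consistent with each other, and run the encoders with these values. Let $W_k^t$ be the contents of the packets of user $k$ up to slot $t$, and let $Y^t$ be the outputs up to slot $t$. Measuring entropy in units of $N_b$ bits, define
\[
Q_t=H(W^t|Y^t),\qquad U_k(t)=H(W_k^t|Y^t),\qquad l_t=Q_t-Q_{t-1}-\sum_ka_k(t)+1 .
\]
Thus $l_t$ is the capacity wasted in slot $t$. These functions have three properties.
\begin{itemize}
\item[(P1)] $Q_0=0$, $Q_t$ depends on the pattern only up to slot $t$, and $0\le l_t\le2$.
\item[(P2)] If a second pattern differs from the first only for users in $S$, then its equivocation satisfies $Q_t'\ge Q_t-\sum_{k\in S}U_k(t)$.
\item[(P3)] $U_k(t)\ge0$ and $0\le Q_t\le\sum_kU_k(t)$. At the actual random $\theta$, $F$ and pattern, $\E\sum_kU_k(t)\le\E B(t)+o(1)$ as $N\to\infty$, uniformly over schemes.
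\end{itemize}
For (P1), the chain rule gives $1-l_t=I(W^t;Y_t|Y^{t-1})$. This lies in $[0,1]$, since the inputs are independent and the channel is memoryless. For (P2), write
\[
Q_t=H(W_S^t|Y^t)+H(W^t_{\bar S}|Y^t,W_S^t).
\]
The first term lies between $0$ and $\sum_{k\in S}U_k(t)$. In the second term the signals of $S$ can be subtracted from $Y^t$, so this term is the same for both patterns. For (P3), one bit per packet describes which packets have been correctly output. Hence $\E\sum_kU_k(t)\le\E B(t)+t/N_b$.

It suffices to prove that $\bar U=\tau^{-1}\sum_{t=1}^\tau\E\sum_kU_k(t)$ satisfies $\bar U\gtrsim\Delta$ for all large $\tau$.

\emph{Step II: A random window.} We have $Q_t\ge(Q_{t-1}+\sum_ka_k(t)-1)^+$. So $Q_t$ dominates a single queue whose mean tends to $\rho^2/(2\epsilon)$, and $\bar U\gtrsim1/\epsilon$ for large $\tau$.

We may assume $\bar U\le\epsilon^2\tau/4$, since otherwise there is nothing to prove for large $\tau$. By (P1), $\E Q_{\tau-j}\ge\E Q_\tau-2j$. Summing over $j$ gives $(\E Q_\tau)^2/4\le\tau\bar U$, and so $\sum_t\E l_t=\epsilon\tau+\E Q_\tau\le2\epsilon\tau$.

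Let $n\le\tau/2$, and draw $s$ uniformly from $\{0,\dots,\tau-n\}$. Let $\omega_k$ list the counts of user $k$ in slots $s+1,\dots,s+n$. Their sum $A_k$ is Poisson with mean $\mu=\lambda n$. Let $\Pi$ consist of $s$, $\theta$ and all counts up to slot $s$, and put
\[
L=\sum_{t=s+1}^{s+n}l_t=Q_{s+n}-Q_s-\sum_kA_k+n .
\]
There are at least $\tau/2$ windows, and each slot lies in at most $n$ of them. Using the chain rule for the last bound, we get
\begin{equation}
\E L\le4\epsilon n,\qquad \E\sum_kU_k(s+n)\le2\bar U,\qquad I(\omega;F,\Pi)=I(\omega;F|\Pi)\le2nR .
\label{EqWindow}
\end{equation}
For each value of $(F,\Pi)$, let $\mathcal E$ be the set of $\omega$ with $L\le16\epsilon n$ and $\sum_kU_k(s+n)\le8\bar U$. By (P1) and (P2), it satisfies (\ref{EqLip}). By Markov's inequality, the actual $\omega$ lies in $\mathcal E$ with probability at least $1/2$. Let $p^*$ be the probability that an independent copy of $\omega$ lies in $\mathcal E$. Data processing for relative entropy gives $2nR\ge\frac12\log(1/p^*)-\log2$, that is,
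\begin{equation}
p^*\ge\tfrac14e^{-4nR}.
\label{EqPstar}
\end{equation}

\emph{Step III: Thresholds.} We choose $h$ and $u$ so that $1-q\le2p$ and
\begin{equation}
p\gtrsim\min\{1,\mu\},\qquad pu^2\gtrsim\mu,\qquad pu\gtrsim\min\{\mu,\sqrt{\mu\ell}\},\qquad q\gtrsim e^{-\ell/2}.
\label{EqPoisson}
\end{equation}
For $\mu\le16$, take $h=0$ and $u=1$. For $\mu>16$, take
\[
m=\lfloor\mu\rfloor,\qquad u=\left\lfloor\tfrac14\min\{\mu,\sqrt{\mu\ell}\}\right\rfloor,\qquad h=m-u .
\]
The Poisson median is at least $m$, so $p\ge1/2$. This gives every claim except the one on $q$. For $u\le j\le2u$,
\[
\frac{\Pr\{A_1=m-j\}}{\Pr\{A_1=m\}}\ge(1-j/\mu)^j\ge e^{-2j^2/\mu}\ge e^{-\ell/2}.
\]
Since $\Pr\{A_1=m\}\gtrsim1/\sqrt\mu$ and $u\gtrsim\sqrt\mu$, summing over $j$ gives $q\gtrsim e^{-\ell/2}$.

\emph{Step IV: Window length.} Let $\kappa$ be a small absolute constant. If $\Gamma\le1/(\kappa\epsilon)$, then $\bar U\gtrsim1/\epsilon$ already proves the theorem. Otherwise take $n=\lceil\kappa\ell/\eta\rceil$. From $\Gamma>1/(\kappa\epsilon)$ and $\eta=\epsilon^2e^{\ell-1}$ we get
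\[
n\le\frac{2\kappa\ell}\eta,\qquad K>\frac{e^{\ell-1}}{\kappa^2\ell^2},\qquad n>\frac1\epsilon>\frac{e^{\ell-1}}{\kappa\ell}.
\]
Put $y=\max\{u,16\epsilon n\}$. By (\ref{EqPoisson}) and $K\mu\ge n/2$, with constants independent of $\kappa$,
\[
\frac y\Lambda\lesssim e^{\ell/4}\left(\frac1{\sqrt{\min\{K,n\}}}+\epsilon\sqrt n\right)
\lesssim\sqrt\kappa\,\ell e^{-\ell/4}\lesssim\sqrt\kappa\,e^{-\ell/8}.
\]
If $8\bar U\le Kpu/12$, Lemma \ref{LemThin} applies for every value of $(F,\Pi)$ and gives $p^*\lesssim\kappa^{1/4}e^{-\ell/16}$. But (\ref{EqPstar}) gives $p^*\ge e^{-8\kappa\ell}/4$. These bounds contradict each other once $\kappa$ is small enough. With $\kappa$ fixed at such a value,
\[
\bar U>Kpu/96\gtrsim\min\{n,\sqrt{Kn\ell}\}\gtrsim\Gamma .
\]

\emph{Step V: General feedback.} Let the channel be modulo-additive on the group $\mathcal G$. Generate in advance the noise and the contents of all potential packets, indexed by user, slot and position. Let $\theta'$ consist of these and $\theta$. It is independent of the counts, $F$ is a function of $\theta'$ and the counts, and $H(F|\theta')\le R\tau$. Steps II--IV therefore apply with $\theta'$ in place of $\theta$, once we construct functions satisfying (P1)--(P3).

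For fixed values of $\theta$, $F$ and the pattern, run the encoders and the receiver as in Step I. Define the random variables
\[
\imath_S(t)=-N_b^{-1}\log_2p(W_S^t|Y^t).
\]
Write $\imath(t)$ when $S$ contains all users, and let $B_k(t)$ be the backlog of user $k$ in this run. With $\gamma=N^{-1/8}$, call a value of $(\theta',F)$ \emph{regular} if, for all patterns with counts at most $\sqrt N$ and all $t$, $S$ and $k$,
\[
-\gamma\le\frac1{N_b}\log_2\frac{p(Z_t)}{p(Y_t|Y^{t-1})}\le1+\gamma,\qquad
\imath_S(t)\le\sum_{k\in S}\imath_k(t)+\gamma,\qquad \imath_k(t)\le B_k(t)+\gamma .
\]
For fixed $\theta$ and $F$, each inequality fails with probability $e^{-\Omega(N^{3/4})}$, for the following reasons.
\begin{itemize}
\item The lower bound in the first condition, and the second condition, follow from Markov's inequality for a likelihood ratio.
\item The upper bound in the first condition follows from Hoeffding's inequality for $\log p(Z_t)$ and from $\Pr\{p(Y_t|Y^{t-1})<\delta|\mathcal G|^{-N}\}\le\delta$.
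\item The third condition holds because, given $Y^t$, at most $2^{\tau\sqrt N+jN_b}$ values of $W_k^t$ give $B_k(t)=j$.
\end{itemize}
There are polynomially many inequalities. Given $\theta$, at most $e^{\sqrt N}$ values of $F$ have probability above $e^{-\sqrt N}$, and the actual $F$ is among them with probability at least $1-R\tau/\sqrt N$. So the actual $(\theta',F)$ is regular with probability $1-o(1)$.

For a regular value and any pattern, cap the counts at $\lfloor\sqrt N\rfloor$. Let $e_k(t)$ be the number of packets of user $k$ removed up to slot $t$. Evaluate $\imath$ on the capped pattern, and set
\[
Q_t=\imath(t)+\sum_ke_k(t)+\gamma t,\qquad U_k(t)=\imath_k(t)+e_k(t)+\gamma(t+1).
\]
For an irregular value, set $U_k(t)=\sum_{t'\le t}a_k(t')$ and $Q_t=\sum_kU_k(t)$, for which (P1) and (P2) are immediate. In the regular case, the first condition gives (P1). The second gives (P2), since $\imath-\imath_S$ does not depend on the arrivals of $S$, and it also gives $Q_t\le\sum_kU_k(t)$. The third gives the rest of (P3), because events of vanishing probability contribute $o(1)$ to the mean number of arrivals. \hfill$\blacksquare$

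\section{Coding within A Band}
\label{AppBands}
A \emph{band} of width $c$ is a fixed set of $\lfloor cN\rfloor$ symbol positions in every slot. Its slots are grouped into frames of equal length. In frame $m$, user $k$ feeds the band a real amount $y_k(m)\ge0$ of data, measured in packets and determined by $\theta$ and its counts so far. Cumulative amounts are rounded down to whole bits. Write $y_S=\sum_{k\in S}y_k$ and $y=\sum_ky_k$. Data are \emph{pending} from the time they are fed until they are decoded.

Codebooks are drawn from $\theta$ with i.i.d.\ symbols. On a modulo-additive channel we use uniform inputs, so $f(S)=1$ for nonempty $S$, and we put $K_0=0$. On a balanced channel we use the inputs in (\ref{EqBalanced}) and put $K_0=K/2$. Say that amounts $(y_k)$ \emph{fit} a length $\hat y$ if
\begin{equation}
y_S-\hat yf(S)<0\ \text{ for }1\le|S|\le K_0,\qquad y_S-\hat yf(S)\le y-\hat y\ \text{ for }|S|>K_0 .
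\label{EqFit}
\end{equation}
This is automatic in the modulo-additive case. In the balanced case, (\ref{EqBalanced}) shows that it holds whenever
\begin{equation}
(1-\alpha)\hat y/K\le y_k<(1+\alpha)\hat y/K\quad\text{for all }k .
\label{EqBox}
\end{equation}

Our bands will have total width below one. In each slot, $\lceil\sqrt N\rceil$ spare symbols report the arrival counts to the receiver. This is possible because $f(S)\ge|S|/K$ allows every user a positive rate. In the Gaussian case, a user stays silent if its energy limit would be exceeded. This has vanishing probability, as a fixed fraction of the slot is unused.

For fixed $\tau$ and fixed counts, these operations and all decoding steps asserted below fail with probability $o(1)$. Since $B(t)$ is at most the number of arrivals, dominated convergence lets us ignore the failures in (\ref{EqD}).

The first lemma uses sequential random codes, as in \cite{CS05}.

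\begin{lemma}
\label{LemOpen}
Let frames have $n$ slots, let $y(m)$ be stationary, and let $c=\E y/n+\delta$ with $\delta>0$. Suppose that the amounts in each frame fit the length $cn$, and that
\begin{equation}
\Big\|\sum_{i=1}^j(y(i)-\E y)\Big\|_6\lesssim\sqrt j\,\delta n\quad\text{for all }j\ge1 .
\label{EqMoment}
\end{equation}
Then, with no broadcast, a band of width $c$ can keep the mean pending amount $\lesssim cn$.
\end{lemma}

\begin{IEEEproof}
In frame $m+1$, each user sends a word from a fresh codebook, indexed by all bits it has fed in frames $1,\dots,m$. At the end of that frame, the receiver checks whether
\begin{equation}
\sum_{i=i'}^m(y(i)-cn)<0\quad\text{for all }1\le i'\le m .
\label{EqLadder}
\end{equation}
If not, it treats the frame as a collision and waits. If so, it looks for the unique tuple of bit strings whose words are jointly typical with the output in every frame.

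For a wrong tuple, let $S_i$ be the set of users with a wrong bit in frames $1,\dots,i$. These sets increase with $i$, and $S_m$ is nonempty. The words of users in $S_i$ for frame $i+1$ are independent of the transmitted ones. The union bound over tuples with a given chain of sets is therefore
\[
\exp\Big(NC\sum_{i=1}^m\big[y_{S_i}(i)-cnf(S_i)\big]+o(N)\Big).
\]
The indices with $|S_i|>K_0$ form a terminal interval, so (\ref{EqFit}) and (\ref{EqLadder}) make the sum negative. Thus (\ref{EqLadder}) allows frames $1,\dots,m$ to be decoded.

Consider a slot in frame $m+2$. Put $\Sigma_j=\sum_{i=m-j+1}^m(y(i)-cn)$, and let $\nu$ be the largest maximizer of $\Sigma_j$ over $0\le j\le m$. Then (\ref{EqLadder}) holds with $m-\nu$ in place of $m$. So the pending amount is at most $\Sigma_\nu+\nu cn+y(m+1)+y(m+2)$. By (\ref{EqMoment}),
\[
\Pr\{\Sigma_j\ge0\}\lesssim j^{-3},\qquad \E\Sigma_j^+\lesssim\delta n\,j^{-2}.
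\]
Summing over $j$ gives $\E\nu\lesssim1$ and $\E\Sigma_\nu\lesssim\delta n\le cn$.
\end{IEEEproof}

\begin{lemma}
\label{LemAnnounced}
Let frames have $T$ slots and let $c=\E y/T+\epsilon/2$. Suppose that $y(m)=y^0(m)+V(m-1)-V(m)$, where $(y^0,V)$ is stationary, $y^0$ is $1$-dependent, and $\Var\,y^0+\Var\,V\lesssim T$. Let $\hat y(m)$ be the least multiple of $\epsilon T/4$ strictly above $y(m)$, and suppose that the amounts in frame $m$ fit $\hat y(m)$. Then a band of width $c$ can keep the time-averaged mean pending amount $\lesssim cT+1/\epsilon$, using a coordination rate $\lesssim T^{-1}\log(e+1/(\epsilon^2T))$.
\end{lemma}

\begin{IEEEproof}
After frame $m$, the coordinator announces the integer $4\hat y(m)/(\epsilon T)$. Its variance is $\lesssim1+1/(\epsilon^2T)$. An integer variable of variance $v$ has entropy at most $\frac12\log(2\pi e(v+1/12))$, which gives the rate.

The data of frame $m$ form a block of $\lfloor\hat y(m)\lfloor cN\rfloor/c\rfloor$ symbols. Blocks occupy the band in order, each as early as possible after its announcement, so all users know their positions. Within a block, each user encodes its own data at its own rate, as in \cite{THL18}. By (\ref{EqFit}), $y_S<\hat yf(S)$ for all nonempty $S$. So each block is decoded when it ends.

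During frame $m+1$, the unfinished work is at most
\[
cT+\max_{j\ge0}\Big[\sum_{i=m-j+1}^m(y(i)-\E y)-j\epsilon T/4\Big].
\]
Assign half of the negative drift to $y^0$ and half to $V$. The even and the odd terms of $y^0$ are each i.i.d. Kingman's bound \cite{Kin62} says that a random walk with step mean $-d<0$ and step variance $v$ has expected maximum at most $v/(2d)$. So $y^0$ contributes $\lesssim1/\epsilon$. The contribution of $V$ is at most
\[
\sum_{j\ge0}\E(V-\E V-j\epsilon T/8)^+\lesssim\sqrt T+1/\epsilon\lesssim cT+1/\epsilon .
\]
A partly transmitted block adds at most $\hat y$ for at most $\hat y/c+1$ slots. On time average this is at most $\E\hat y^2/(cT)+\E\hat y/T\lesssim cT+1/\epsilon$. The current frame adds at most $\E y\le cT$.
\end{IEEEproof}

\section{Proof of Theorem \ref{ThAch}}
\label{AppAch}
We use two standard inequalities for independent centered variables $\xi_i$ and fixed $p\ge2$, due to Marcinkiewicz--Zygmund and to Rosenthal \cite{Pet95}:
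\[
\Big\|\sum_i\xi_i\Big\|_p^2\lesssim_p\sum_i\|\xi_i\|_p^2,\qquad
\E\Big|\sum_i\xi_i\Big|^p\lesssim_p\sum_i\E|\xi_i|^p+\Big(\sum_i\E\xi_i^2\Big)^{p/2}.
\]
For $d$-dependent variables, splitting the indices modulo $d+1$ gives the first inequality with an extra factor $d+1$.

\emph{Step I: The release rule.} Let $c_1\ge1$ be an absolute constant, fixed in Step IV. Let $T=2^J\ge\max\{2,c_1\ell/\eta\}$. For $0\le i\le J$, put
\[
\mu=\lambda T,\qquad z=\sqrt{48\ell},\qquad T_i=2^{-i}T,\qquad g_i=2^{2i/3}z\sqrt{\lambda/T},\qquad b_i=(\lambda-g_i)^+ .
\]
Then $b_J=0$ and $\sum_ig_iT_i\le5z\sqrt\mu$. Define $\beta(0)=0$ and $\beta(j)-\beta(j-1)=b_i$ for $T_i/2<j\le T_i$. This is a convex service curve in the sense of network calculus \cite{LT01}.

Generate fictitious arrival counts for all slots $t\le0$ from $\theta$, so that the processes below are stationary. Fix a user, omit its index, and let $A(s,t]$ count its arrivals in slots $s+1,\dots,t$. Define its buffer level and its release in slot $t$ by
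\begin{equation}
M(t)=\max_{0\le j\le T}\{A(t-j,t]-\beta(j)\},\qquad r(t)=a(t)+M(t-1)-M(t).
\end{equation}
Let $j^*$ attain the maximum. If $j^*\ge1$, using $j^*-1$ at time $t-1$ gives
\begin{equation}
r(t)\ge\beta(j^*)-\beta(j^*-1).
\label{EqSlope}
\end{equation}
If $j^*=0$, then $M(t)=0$. Hence $r\ge0$ in both cases, and $\E r=\lambda$.

Let $u_0=\max_j(\lambda j-\beta(j))\le5z\sqrt\mu$. We have $|M(t)-u_0|\le\max_{j\le T}|A(t-j,t]-\lambda j|$ and $M(t)\le A(t-T,t]$. Doob's inequality therefore gives, for even $p\le16$,
\begin{equation}
\E|M-u_0|^p\lesssim\mu+\mu^{p/2},\qquad \E M\lesssim u:=\min\{\mu,z\sqrt\mu\}.
\label{EqM}
\end{equation}

\emph{Step II: Low releases are rare.} We claim that
\begin{equation}
\Pr\{r(t)<b_i\}\le p_i:=\exp(-z^22^{i/3}/4).
\label{EqRare}
\end{equation}
We may assume $b_i>0$. If $r(t)<b_i$, then (\ref{EqSlope}) forces $j^*\le T_i/2$. Comparing $j^*$ with $T_i$ in the maximum gives $A(t-T_i,t-j^*]\le b_i(T_i-j^*)$. So the walk $A_j=A(t-T_i,t-T_i+j]$ satisfies $A_j\le(\lambda-g_i)j$ for some $j\ge T_i/2$. With $s=g_i/\lambda$, the nonnegative supermartingale $\exp(s(\lambda j-A_j)-j\lambda s^2/2)$ then reaches $\exp(T_ig_i^2/(4\lambda))=1/p_i$. The maximal inequality proves (\ref{EqRare}).

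\emph{Step III: Lower layers.} Split $r$ into a top layer $x_*=(r-b_0)^+$ and lower layers
\[
x_i=\min\{r,b_i\}-\min\{r,b_{i+1}\},
\]
one for each $i$ with $b_i>0$. Lower layers exist only if $\mu>z^2$. In that case $u=z\sqrt\mu$, and their number is $\lesssim\sqrt\mu$. We have $0\le x_i\le w_i:=b_i-b_{i+1}\le g_i$, and $x_i=w_i$ except with probability at most $p_i$.

Layer $i$ of all users goes to one band, with frame length $T_i$ and slack $\delta_i=2^{-i-3}\epsilon$. One user's amount in a frame differs from $w_iT_i$ by at most $T_ig_ip_i^{1/6}$ in $L^6$. These amounts are independent across users and $2^i$-dependent across frames. Moreover,
\[
\sqrt K g_i\lesssim2^{2i/3}\sqrt\eta\le2^{2i/3}\epsilon e^{\ell/2},\qquad p_i^{1/6}\le e^{-\ell}e^{-2^{i/3}} .
\]
So the left side of (\ref{EqMoment}) is
\[
\lesssim\sqrt{jK2^i}\,T_ig_ip_i^{1/6}\lesssim\sqrt j\,T_i\,\epsilon\,2^{7i/6}e^{-2^{i/3}}\lesssim\sqrt j\,T_i\delta_i .
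\]
By Lemma \ref{LemOpen}, these bands together have mean pending amount $\lesssim\sum_i(Kg_i+\delta_i)T_i\lesssim Ku+\epsilon T$.

\emph{Step IV: The top layer.} Its band has frame length $T$ and slack $\delta_*=\epsilon/2$. In the frame ending at slot $t$, one user feeds it
\[
y_k=A(t-T,t]+M(t-T)-M(t)-Tb_0+d,\qquad d=\sum_{t-T<t'\le t}(b_0-r(t'))^+ .
\]
By (\ref{EqRare}), $\|d\|_{16}\le T\sum_ig_ip_i^{1/16}\lesssim\sqrt\mu$. Together with (\ref{EqM}), this gives, for even $p\le16$,
\begin{equation}
\E|y_k-\E y_k|^p\lesssim\mu+\mu^{p/2},\qquad \E y_k\le\min\{\mu,Tg_0+\E d\}\lesssim u .
\label{EqTop}
\end{equation}
Rosenthal's inequality now gives $\|y-\E y\|_6\lesssim\sqrt T$. The sequence $y(m)$ is $1$-dependent.

If $R<\epsilon^2$, then $T\ge1/(2\epsilon^2)$. So (\ref{EqMoment}) holds, and we use Lemma \ref{LemOpen}. If $R\ge\epsilon^2$, we use Lemma \ref{LemAnnounced} with $V=0$. Its coordination rate is $\lesssim\ell/T\le2R/c_1$, and we fix $c_1$ so that the rate is at most $R$. In both cases the time-averaged mean pending amount is $\lesssim Ku+\epsilon T+1/\epsilon$. The bands have total width at most $\rho+3\epsilon/4<1$.

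\emph{Step V: Whole packets.} Suppose that a user has $I$ layers, counting the top one. It starts with $\lceil M(0)\rceil+I$ dummy packets at the head of its queue. Each layer takes the next whole packet from the queue when it needs more bits. The total released by slot $t$ is $M(0)+A(0,t]-M(t)$, and each layer rounds its share up by less than one packet. So a packet is always available. The receiver knows the assignment of packets to layers from the counts.

The number of undelivered packets of the user is then at most $M(t)+2I+1$ plus its pending amount. If lower layers exist, then $2I+1\lesssim u$. If they do not, then $r(t)=a(t-T)$ is an integer. In that case $M(0)$ dummy packets suffice, and the term $2I+1$ is absent. Therefore
\begin{equation}
D^*\lesssim Ku+\epsilon T+1/\epsilon .
\label{EqTotal}
\end{equation}
Take the least admissible $T$. Since $\ell/\eta\le1/\epsilon^2$, we have $\epsilon T\lesssim1/\epsilon$. Also $Ku\le\min\{T,z\sqrt{KT}\}\lesssim1+\Gamma$. \hfill$\blacksquare$

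\section{Proof of Theorem \ref{ThBalanced}}
\label{AppBalanced}
We modify Appendix \ref{AppAch} so that (\ref{EqBox}) holds in every band that carries a layer. Since $\Delta\lesssim1/\epsilon$ at $R=1$, we may assume $R\le1$. Then $z^2\lesssim\log(1/\epsilon)$. Take the least admissible $T$ that also satisfies
\begin{equation}
z\sqrt\mu\ge c_2\log^2(1/\epsilon),
\label{EqExtra}
\end{equation}
where $c_2$ is large depending on $\alpha$. Then $g_0/\lambda=z/\sqrt\mu\lesssim1/c_2$, and $u=z\sqrt\mu$.

\emph{Step I: A constant base flow.} Let $i_0$ be the largest index with $g_{i_0}\le\alpha\lambda/8$. Then $g_{i_0}>\alpha\lambda/16$, and so
\[
z^22^{i_0/3}\ge\tfrac14\sqrt{\alpha z\sqrt\mu}\ge\tfrac14\sqrt{\alpha c_2}\,\log(1/\epsilon).
\]
For large $c_2$, this gives $p_{i_0}\le\epsilon/16$. Keep the top layer and the layers $i<i_0$. Pad the remaining flow $\min\{r,b_{i_0}\}$ with dummy bits up to the constant rate $b_{i_0}\ge7\lambda/8$. This adds at most $\epsilon/16$ to the total mean load.

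\emph{Step II: A bounded top layer.} Pass each user's top layer through an extra buffer that releases at most $w_*T:=\E y_k+\sqrt\mu$ per frame. By (\ref{EqTop}), $w_*\lesssim g_0$, so $w_*\le\alpha\lambda/8$ for large $c_2$. Start this buffer in its stationary state, using the fictitious past and further dummy packets. Its level is
\[
V_k(m)=\max_{j\ge0}\{\Sigma_j-j\sqrt\mu\},\qquad \Sigma_j=\sum_{i=m-j+1}^m(y_k(i)-\E y_k).
\]
Since $\mu\ge1$, (\ref{EqTop}) gives $\E\Sigma_j^{16}\lesssim(j\mu)^8$. Hence
\[
\E V_k^6\le\sum_{j\ge1}\frac{\E\Sigma_j^{16}}{(j\sqrt\mu)^{10}}\lesssim\mu^3 .
\]
So $V=\sum_kV_k$ satisfies $\E V\lesssim Ku$ and $\|V-\E V\|_6\lesssim\sqrt T$. The total fed in frame $m$ changes by $V(m-1)-V(m)$. This term telescopes, so the moment hypotheses used for the top band still hold.

\emph{Step III: Balancing.} For $i\in\{*,0,\dots,i_0-1\}$, let every user add to band $i$ the constant share
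\[
v_i=(w_i+\delta_i/K)/\alpha
\]
per slot of its base flow. Widen the band by $Kv_i$. The base flow is large enough, because $\epsilon\le\alpha/4$ and $1/K\le2\lambda$ give
\[
\sum_iv_i\le\frac{g_{i_0}+w_*+3\epsilon/(4K)}\alpha\le\frac{5\lambda}8<b_{i_0}.
\]
Divided by the frame length, each user's amount in band $i$ now lies in $[v_i,(1+\alpha)v_i]$. Divided by $K$ times the frame length, the length to be fitted in Lemma \ref{LemOpen} or \ref{LemAnnounced} lies in $(v_i,(1+\alpha)v_i]$. Hence (\ref{EqBox}) holds. The added constants do not change any centered moment.

Send the rest of the base flow in one more band, with slack $\epsilon/16$ and one-slot frames. Its rates are equal and constant, and $f(S)\ge|S|/K$, so each of its frames is decoded on its own. The total width is at most $\rho+7\epsilon/8<1$.

For the assignment of whole packets, treat each share of the base flow, without its padding, as a separate layer. There are still $\lesssim u$ layers per user. Band $i$ has width at most $2(Kw_i+\delta_i)/\alpha$, so (\ref{EqTotal}) holds with a constant depending on $\alpha$.

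If (\ref{EqExtra}) did not increase $T$, the bound is $\lesssim_\alpha\Delta$ as before. If it did, then $u\lesssim_\alpha\log^2(1/\epsilon)$ and $\epsilon T\lesssim_\alpha K\epsilon\log^4(1/\epsilon)\lesssim K$. This proves the theorem. \hfill$\blacksquare$

\section{Proof of Theorem \ref{ThOrth}}
\label{AppOrth}
Use the notation of Steps I and II of Appendix \ref{AppConverse}. Let $\sigma_k$ be the number of symbols assigned to user $k$ in the window, divided by $N$. For fixed $\theta$, $F$ and pattern, the users have separate channels. Hence $Q_t=\sum_kU_k(t)$, and
\[
U_k(s+n)-U_k(s)=A_k-\sigma_k+L_k,\qquad L_k\ge0,\qquad \sum_kL_k\le L .
\]
We have $\E\sum_kU_k(s)\le2\bar U$. With (\ref{EqWindow}), this gives $\E\sum_k|A_k-\sigma_k|\le4\bar U+4\epsilon n$.

The largest Poisson probability is $\lesssim1/\sqrt\mu$, so $H(A_k)\ge\log\sqrt\mu-O(1)$. An integer variable $\xi$ has $H(\xi)\le\log(1+\E|\xi|)+O(1)$. The $A_k$ are independent, and $\sigma_k$ is a function of $(F,\Pi)$. So (\ref{EqWindow}) and Jensen's inequality give
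\[
2nR\ge\sum_k\big[H(A_k)-H(A_k-\lfloor\sigma_k\rfloor)\big]
\ge K\left[\log\frac{\sqrt\mu}{1+(\bar U+\epsilon n)/K}-O(1)\right].
\]
Let $\kappa\le1$ and $\eta\le\kappa^2$, and take $n=\lceil\kappa K/\eta\rceil$. Then $2nR/K\le4$, $\mu\ge\kappa/(2\eta)$, and $1+\epsilon n/K\le3\kappa/\sqrt\eta$. Therefore
\[
\frac{\bar U}K+\frac{3\kappa}{\sqrt\eta}\gtrsim\sqrt{\frac\kappa\eta},
\]
with a constant independent of $\kappa$. For a small absolute $\kappa$ and $\eta_0=\kappa^2$, this gives $\bar U\gtrsim K/\sqrt\eta$. \hfill$\blacksquare$

\end{document}
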